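# Extrapolation in the Two-Subgradient Extragradient Method for Variational Inequalities with a Nonsmooth Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor, Gibali and Reich asked whether both projections in Korpelevich's extragradient method can be replaced by projections onto an arbitrary subgradient half-space. We show that, for a nonsmooth constraint, no choice of step sizes makes their two-subgradient algorithm convergent in general. We then show that extrapolating the first projection, by factors that tend to infinity, restores convergence of the whole sequence for every choice of subgradients. We assume that a solution exists, that Slater's condition holds and that the step sizes are small enough from the start. The mapping is Lipschitz continuous and either monotone on the whole space, or smooth and pseudo-monotone on the feasible set with respect to the solution set. No constant extrapolation factor suffices, and smoothness cannot be dropped in the second case. The proof also covers randomly sampled constraints and noisy evaluations of the mapping.

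**Keywords:** Extragradient method, extrapolation, nonsmooth constraint, subgradient projection, variational inequality.

## 1 Introduction

Let $f:R^n\to R^n$ be a mapping, let $c:R^n\to R$ be convex, and put $S=\{x\mid c(x)\le 0\}$. The Variational Inequality Problem (VIP) asks for a point $x^*\in S$ with

$$\langle f(x^*),x-x^*\rangle\ge 0\quad\text{for all }x\in S. \tag{1.1}$$

We write $\mathrm{SOL}(S,f)$ for its solution set and $P_T$ for the metric projection onto a closed convex set $T$.

Korpelevich's method [12] projects twice onto $S$ in each iteration. Censor, Gibali and Reich [5] removed one of these projections and asked whether the other can be removed too, for any choice of subgradient. Their candidate [5, Algorithm 6.2], written here with variable step sizes, picks $\xi^k\in\partial c(x^k)$, forms

$$T_k=\{w\mid c(x^k)+\langle\xi^k,w-x^k\rangle\le0\}\supseteq S \tag{1.2}$$

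and computes

$$y^k=P_{T_k}(x^k-\tau_kf(x^k)),\qquad x^{k+1}=P_{T_k}(x^k-\tau_kf(y^k)). \tag{1.3}$$

We study this question without any smoothness assumption on $c$.

Near a kink of $c$, the iterates of (1.3) hop between faces at a distance of order $\tau_k$ from $S$. This perturbs each step by a term of order $\tau_k^2$, which is also the order of the damping that the extragradient step provides. Smaller steps therefore do not help. Our remedy is to stretch the displacement $y^k-x^k$ by a factor $\rho_k$ *after* the projection. The damping is then multiplied by $\rho_k$. The hops are multiplied too, but they are close to differences of consecutive iterates, so their effect telescopes.

We prove the following results.

1. The extrapolated method converges, for every choice of subgradients and suitable predetermined parameters, on every solvable problem with a Slater point in which $f$ is Lipschitz continuous and satisfies Condition 2.3 below (Corollary 3.6). In general the parameter sequences must be started at a sufficiently large index.
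2. Within this class there is one problem in $R^4$ on which (1.3) fails, from an open set of starting points, for all step sizes and all subgradients (Theorem 4.1). This rules out line searches and self-adaptive rules as well. For a suitable choice of subgradients, all sufficiently small step sizes fail even on an affine monotone problem (Theorem 4.4).
3. For nondecreasing factors $\rho_k=o(k^{1/3})$, step sizes that work for the whole class exist if and only if $\rho_k\to\infty$ (Corollary 4.3).

The result has a limit: if $f$ is only Lipschitz continuous on $R^n$ and monotone on $S$, then the extrapolated method can fail too (Theorem 4.1(c)).

Section 2 presents the algorithm and Section 3 proves its convergence. Section 4 contains the counterexamples, and Section 5 treats Hilbert space.

### 1.1 Relation with previous work

The closest positive results are those of He and Wu [8] and of Cao and Guo [4]. They prove convergence of two-subgradient methods for monotone $f$ when $c$ has a Lipschitz continuous gradient and $\|f\|$ is bounded by a multiple of $\|\nabla c\|$ on the boundary of $S$. For smooth constraints see also Zhang, He and Muehlebach [18], who analyze averaged iterates.

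For nonsmooth $c$, methods with one subgradient projection per iteration converge under strong monotonicity (Fukushima [7]) or paramonotonicity (Bello Cruz and Iusem [1]). Weaker monotonicity assumptions have been handled by methods of other types, which use inner loops, averaging or cuts at exactly feasible points [2, 6, 11]. With sampled constraints, convergence of the iterates is known under strong monotonicity [16], and under weak sharpness or with Tikhonov regularization [10]. Our iteration uses none of these devices. Like (1.3), it needs one subgradient, two values of $f$ and two half-space projections, and it passes only $x^{k+1}$ to the next iteration.

The idea of a long exploration step followed by a short update is due to Hsieh, Iutzeler, Malick and Mertikopoulos [9], who used it for unconstrained stochastic problems. When $T_k=R^n$, our method reduces to theirs. Simply inserting half-space projections into their two steps does not work (Theorem 4.1(b)). As in [9], we use independent samples in the two steps; Yoon and Loizou [17] show that a shared sample can cause divergence. Constrained stochastic problems have been treated with exact projections by bias correction [14] and by regularization [19].

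Condition 2.7 below is the regularity condition customary in random projection methods [13]. Adding small correction terms to a Lyapunov function is a standard technique in stochastic approximation.

## 2 The extrapolated two-subgradient algorithm

**Algorithm 2.1** *The extrapolated two-subgradient extragradient algorithm*

**Step 0:** Choose sequences $\tau_k>0$ and $\rho_k\ge1$, an index $k_0$ and a point $x^{k_0}\in R^n$. Set $k=k_0$.

**Step 1:** Take any $\xi^k\in\partial c(x^k)$, define $T_k$ by (1.2), and compute

$$v^k=P_{T_k}(x^k-\tau_kf(x^k)), \tag{2.1}$$

$$y^k=x^k+\rho_k(v^k-x^k), \tag{2.2}$$

$$x^{k+1}=P_{T_k}(x^k-\tau_kf(y^k)). \tag{2.3}$$

**Step 2:** Increase $k$ by one and go to Step 1.

For $\rho_k\equiv1$ this is (1.3). Throughout, $\gamma_k:=\rho_k\tau_k$.

**Condition 2.2** *The set $\mathrm{SOL}(S,f)$ is nonempty, and $f$ is $L$-Lipschitz on $R^n$.*

**Condition 2.3** *One of the following holds.*

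*(a) $f$ is monotone on $R^n$.*

*(b) $f$ has a locally Lipschitz derivative, and $\langle f(x),x-x^*\rangle\ge0$ for all $x\in S$ and $x^*\in\mathrm{SOL}(S,f)$.*

The inequality in (b) is the pseudo-monotonicity assumption of [5, Condition 2.4].

**Condition 2.4** *The sequence $\{\gamma_k\}$ is nonincreasing, and*

$$\rho_k\to\infty,\qquad\rho_k^2\tau_k\to0,\qquad\sum_k\tau_k^2<\infty,\qquad\sum_k\rho_k\tau_k^2=\infty.$$

One example is

$$\tau_k=\frac1{\sqrt k\,\ln k},\qquad\rho_k=k^{1/4}\qquad(k\ge2). \tag{2.4}$$

The proof works for a more general iteration. Let $\mathcal F_k$ be the $\sigma$-field generated by the history before iteration $k$, and let $E_k$ denote conditional expectation given $\mathcal F_k$. All random choices are assumed measurable.

**Algorithm 2.5** *The sampled algorithm*

Proceed as in Algorithm 2.1, with two changes. The set $T_k$ is any, possibly random, closed convex set containing $S$. The values $f(x^k)$ and $f(y^k)$ are replaced by samples $F(x^k,\zeta_k)$ and $F(y^k,\zeta_k')$.

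**Condition 2.6** *The variables $\zeta_k,\zeta_k'$ are copies of one random variable $\zeta$, independent of each other and jointly independent of $(\mathcal F_k,T_k)$. For all $x,y\in R^n$,*

$$EF(x,\zeta)=f(x),\qquad E\|F(0,\zeta)\|^2<\infty,\qquad E\|F(x,\zeta)-F(y,\zeta)\|^2\le L^2\|x-y\|^2.$$

**Condition 2.7** *For each $R>0$ there is $\kappa_R\in(0,1]$ such that*

$$E_k\operatorname{dist}(x^k,T_k)^2\ge\kappa_R^2\operatorname{dist}(x^k,S)^2\quad\text{whenever }\|x^k\|\le R.$$

We say that this condition holds *uniformly* if $\kappa_R$ can be chosen independently of $R$. This is the case, for instance, when $T_k=S$.

**Lemma 2.8** *Let $c=\max\{c_1,\dots,c_m\}$, where $m\ge1$ and each $c_j:R^n\to R$ is convex. Let $T_k$ be any subgradient half-space at $x^k$ of a function $c_j$ drawn uniformly and independently of the past.*

*(a) If $c(\hat x)<0$ for some $\hat x$, then Condition 2.7 holds. It holds uniformly if, in addition, $S$ is bounded and the $c_j$ are Lipschitz continuous.*

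*(b) If the $c_j$ are affine and $S\ne\emptyset$, then Condition 2.7 holds uniformly.*

**Proof.** Let $x=x^k\notin S$. With probability at least $1/m$, the chosen index satisfies $c_j(x)=c(x)$, and then $\operatorname{dist}(x,T_k)=c(x)/\|\xi^k\|$. Subgradients are bounded on bounded sets, and globally in the Lipschitz case. It therefore suffices to bound $\operatorname{dist}(x,S)$ by a multiple of $c(x)$.

In (b) this is Hoffman's error bound. In (a), put $t=c(x)/(c(x)-c(\hat x))$. Then $x'=x+t(\hat x-x)$ lies in $S$, and

$$\|x-x'\|=\frac{c(x)}{|c(\hat x)|}\|x'-\hat x\|\le\frac{c(x)}{|c(\hat x)|}\min\{\|x-\hat x\|,\operatorname{diam}S\}.\qquad∎$$

## 3 Convergence of the extrapolated algorithm

In Lemmas 3.1–3.4 we consider Algorithm 2.5 under Conditions 2.2–2.4, 2.6 and 2.7. The residual

$$\operatorname{res}(x)=\|x-P_S(x-f(x))\|$$

is Lipschitz continuous and vanishes exactly on $\mathrm{SOL}(S,f)$.

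The analysis uses an auxiliary sequence in $S$, which the algorithm never computes:

$$\pi^k=P_S(x^k-\gamma_kf(x^k)),\qquad w^{k_0}=P_S(x^{k_0}),\qquad w^{k+1}=w^k+\frac{\pi^k-w^k}{\rho_k}. \tag{3.1}$$

The point $w^k$ is $\mathcal F_k$-measurable. Put

$$u^k=x^k-w^k,\qquad r^k=x^k-\pi^k,\qquad U^k=u^k-\gamma_kf(x^k).$$

Fix a solution $x^*$ and a radius $R$, and consider an index $k$ with $\|x^k\|\le R$. We drop the index $k$, mark the index $k+1$ by a superscript $+$, and write $\kappa=\kappa_R$ and $\|Z\|_k=(E_k\|Z\|^2)^{1/2}$. Set

$$\Delta=x^+-x,\qquad d=\operatorname{dist}(x,S),\qquad N=1+\|x-x^*\|,\qquad h=d+\tau N,$$

$$s=\|u\|/\sqrt\rho,\qquad\theta=\rho^2\tau+1/\rho,\qquad\delta=\gamma-\gamma^+.$$

Since $\theta_k\to0$, we may take $k$ so large that $\theta\le1$. Then

$$\tau\le\gamma\le\theta,\qquad\gamma^2\le\theta\tau,\qquad\gamma\|u\|\le\theta s,\qquad\|u\|/\rho\le\sqrt\theta\,s,\qquad\tau N\le h\le2N. \tag{3.2}$$

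Using (3.2), we shall bound every error term by a multiple of

$$\mathcal E=\tau Nh+\sqrt\theta\,(h^2+s^2)+\delta\,(N^2+\|u\|^2). \tag{3.3}$$

The letter $C$ denotes constants independent of $k$, of $k_0$ and of the run. They depend on $R$ only through $\kappa$ and the constant $H$ in (3.7).

**Lemma 3.1** *We have*

$$\|y-x\|_k\le C\rho h,\qquad\|\Delta\|_k\le Ch,\qquad\|E_k(x^+-v)\|\le C\gamma h. \tag{3.4}$$

*Moreover, for every $\mathcal F_k$-measurable point $a\in S$,*

$$E_k\|x^+-a\|^2\le\|x-a\|^2-\tfrac12\kappa^2d^2-2\tau E_k\langle f(y),x-a\rangle+C(\tau N+\gamma h)^2. \tag{3.5}$$

**Proof.** The projection $P_T$ is nonexpansive, $\operatorname{dist}(x,T)\le d$, and $\|F(x,\zeta)\|_k\le CN$. Hence $\|v-x\|_k\le Ch$, which gives the first bound. With $F'=F(y,\zeta')$, Condition 2.6 now yields

$$\tau\|F'\|_k\le C(\tau N+\gamma h), \tag{3.6}$$

and the second bound follows.

The point $v'=P_T(x-\tau F(x,\zeta'))$ has the same conditional distribution as $v$, and $\|x^+-v'\|_k\le\tau L\|y-x\|_k$. This gives the third bound.

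Since $a\in T$, the projection inequality gives $\langle\Delta+\tau F',x^+-a\rangle\le0$. Therefore

$$\begin{aligned}\|x^+-a\|^2&\le\|x-a\|^2-\|\Delta\|^2-2\tau\langle F',x^+-a\rangle\\&\le\|x-a\|^2-\tfrac12\|\Delta\|^2-2\tau\langle F',x-a\rangle+2\tau^2\|F'\|^2.\end{aligned}$$

Take conditional expectations, and use $\|\Delta\|\ge\operatorname{dist}(x,T)$, Condition 2.7 and (3.6). ∎

Define a function $G$ on $R^n$ by

$$G(b)=\begin{cases}\langle f(x^*),b-x^*\rangle&\text{under Condition 2.3(a)},\\ \langle f(b),b-x^*\rangle&\text{under Condition 2.3(b)}.\end{cases}$$

In both cases $G\ge0$ on $S$. For every $b\in R^n$ we also have $G(b)\le\langle f(b),b-x^*\rangle$ and, with a constant independent of $R$,

$$\|\nabla G(b)\|\le C(1+\|b-x^*\|),\qquad|G(b)|\le C(1+\|b-x^*\|)^2.$$

Furthermore, there is a constant $H$ such that

$$|G(b)-G(x)-\langle\nabla G(x),b-x\rangle|\le H\|b-x\|^2\qquad(\|x\|\le R,\ b\in R^n). \tag{3.7}$$

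In case (a), $H=0$. In case (b), use the local Lipschitz continuity of $\nabla G$ when $\|b-x\|\le1$, and the growth bounds otherwise.

The next lemma shows that the infeasibility of the extrapolated point contributes a telescoping term.

**Lemma 3.2** *We have*

$$E_k\big[\|x^+-x^*\|^2+2\gamma^+G(x^+)\big]\le\|x-x^*\|^2+2\gamma G(x)-\tfrac12\kappa^2d^2+2\gamma\langle f(x),E_k\Delta\rangle+C\mathcal E.$$

**Proof.** By (3.7) and the Lipschitz continuity of $f$,

$$\begin{aligned}\langle f(y),x-x^*\rangle&\ge G(y)-\langle f(y),y-x\rangle\\&\ge G(x)+\langle\nabla G(x)-f(x),y-x\rangle-(H+L)\|y-x\|^2.\end{aligned}$$

Since $G(P_Sx)\ge0$ and $\|P_Sx-x^*\|\le\|x-x^*\|$, we have $G(x)\ge-CNd$. By (3.4), $\tau\|y-x\|_k^2\le C\theta h^2$ and

$$\|\tau E_k(y-x)-\gamma E_k\Delta\|=\gamma\|E_k(v-x^+)\|\le C\gamma^2h\le C\tau h.$$

Thus (3.5) with $a=x^*$ gives

$$E_k\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac12\kappa^2d^2+2\gamma\langle f(x)-\nabla G(x),E_k\Delta\rangle+C\mathcal E. \tag{3.8}$$

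On the other hand, (3.7) and the bound $E_k|G(x^+)|\le CN^2$ give

$$\gamma^+E_kG(x^+)\le\gamma G(x)+\gamma\langle\nabla G(x),E_k\Delta\rangle+C\gamma h^2+C\delta N^2.$$

Add twice this inequality to (3.8). ∎

The remaining term $\gamma\langle f(x),E_k\Delta\rangle$ has no definite sign, and it does not telescope because $f$ need not be a gradient. The sequence (3.1) is designed to cancel it.

**Lemma 3.3** *We have*

$$E_k\|U^+\|^2\le\|U\|^2-2\gamma\langle f(x),E_k\Delta\rangle-s^2-\|r\|^2/\rho+C\mathcal E.$$

**Proof.** Since $\pi-w=u-r$, we can write $U^+=U+\Delta-A$, where

$$A=\frac{u-r}\rho+D,\qquad D=\gamma^+f(x^+)-\gamma f(x).$$

We have $\|r\|\le d+C\gamma N$ and $\|D\|_k\le C(\gamma h+\delta N)$. Hence

$$\|A\|_k\le C\big(\sqrt\theta\,(s+h)+\tau N+\delta N\big).$$

Also $\|U\|\le\|u\|+C\gamma N$. By (3.2), each of $\|\Delta\|_k\|A\|_k$, $\|A\|_k^2$ and $\|U\|\,\|D\|_k$ is at most $C\mathcal E$. Consequently,

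$$E_k\|U^+\|^2\le E_k\|U+\Delta\|^2-\frac2\rho\langle U,u-r\rangle+C\mathcal E. \tag{3.9}$$

Next,

$$\|U+\Delta\|^2-\|U\|^2=\|x^+-w\|^2-\|x-w\|^2-2\gamma\langle f(x),\Delta\rangle.$$

Apply (3.5) with $a=w$. Replacing $f(y)$ by $f(x)$ there costs at most $C\gamma h\|u\|\le C\mathcal E$, so

$$E_k\|U+\Delta\|^2\le\|U\|^2-2\gamma\langle f(x),E_k\Delta\rangle-2\tau\langle f(x),u\rangle+C\mathcal E. \tag{3.10}$$

Because $\gamma/\rho=\tau$,

$$-2\tau\langle f(x),u\rangle-\frac2\rho\langle U,u-r\rangle=-\frac2\rho\big(\|u\|^2-\langle u,r\rangle+\gamma\langle f(x),r\rangle\big). \tag{3.11}$$

The projection inequality for $\pi$, tested at $P_Sx$, reads $\langle r-\gamma f(x),\,r+P_Sx-x\rangle\le0$. It follows that

$$\gamma\langle f(x),r\rangle\ge\|r\|^2-d\,(d+C\gamma N).$$

Hence the right side of (3.11) is at most $-(\|u\|^2+\|r\|^2)/\rho+C\mathcal E$. Combine this with (3.9) and (3.10). ∎

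Now define

$$V_k=1+\|x^k-x^*\|^2+2\gamma_kG(x^k)+\|U^k\|^2,\qquad\beta_k=\tau_k^2+\gamma_k-\gamma_{k+1}.$$

The numbers $\beta_k$ are nonnegative and summable. By the growth bound on $G$, for all sufficiently large $k$, whatever the value of $x^k$,

$$V_k\ge\tfrac14N^2+\|U\|^2,\qquad\text{and so}\qquad N^2+\|u\|^2\le CV_k. \tag{3.12}$$

**Lemma 3.4** *There is an index $k_1$, depending on $R$ only through $\kappa$ and $H$, such that*

$$E_kV_{k+1}\le(1+C\beta_k)V_k-\rho_k\tau_k^2\Big(\operatorname{res}(x^k)^2+\tfrac12\|u^k\|^2\Big) \tag{3.13}$$

*whenever $k\ge\max\{k_0,k_1\}$ and $\|x^k\|\le R$.*

**Proof.** Adding Lemmas 3.2 and 3.3, we obtain

$$E_kV_{k+1}\le V_k-\tfrac12\kappa^2d^2-s^2-\|r\|^2/\rho+C\mathcal E.$$

Since $\theta_k\to0$, Young's inequality and (3.12) show that, for large $k$ and another constant $C'$,

$$C\mathcal E\le\tfrac12\kappa^2d^2+\tfrac12s^2+C'\beta_kV_k.$$

As $\gamma\le1$, we have $s^2\ge\rho\tau^2\|u\|^2$.

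It remains to verify the standard inequality $\|r\|\ge\gamma\operatorname{res}(x)$. Put $\tilde r=x-P_S(x-f(x))$. Monotonicity of the normal cone of $S$ gives $\langle r/\gamma-\tilde r,\tilde r-r\rangle\ge0$. By the Cauchy–Schwarz inequality,

$$(\|r\|/\gamma-\|\tilde r\|)(\|\tilde r\|-\|r\|)\ge0.$$

Hence $\|r\|$ lies between $\gamma\|\tilde r\|$ and $\|\tilde r\|$. ∎

We use the following form of the Robbins–Siegmund theorem [15]. Let $W_k$ and $a_k$ be nonnegative adapted random variables with $E_kW_{k+1}\le(1+b_k)W_k-a_k+e_k$, where $b_k$ and $e_k$ are summable nonnegative numbers. Then, almost surely, $W_k$ converges and $\sum a_k<\infty$.

**Theorem 3.5** *Let Conditions 2.2–2.4, 2.6 and 2.7 hold, and let $\{x^k\}$ be generated by Algorithm 2.5.*

*(i) Almost surely on the event that $\{x^k\}$ is bounded, it converges to a solution of (1.1), and*

$$\sum_k\rho_k\tau_k^2\operatorname{res}(x^k)^2<\infty. \tag{3.14}$$

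*(ii) Suppose that Condition 2.7 holds uniformly, and that $f$ is monotone on $R^n$ or $S$ is bounded. Then $\{x^k\}$ is almost surely bounded, for every starting point and every $k_0$.*

*(iii) For every starting point and every $\varepsilon>0$, there is an index $K$ such that, if $k_0\ge K$, then $\{x^k\}$ is bounded with probability at least $1-\varepsilon$. This index depends on the sets $T_k$ only through the constants $\kappa_R$.*

**Proof.** (i) Fix $R$ and $x^*$. Let $\sigma$ be the first index $k\ge\max\{k_0,k_1\}$ with $\|x^k\|>R$, and apply the Robbins–Siegmund theorem to $V_{\min\{k,\sigma\}}$. Now let $R$ range over the positive integers and $x^*$ over a countable dense subset of $\mathrm{SOL}(S,f)$. Almost surely on the event that $\{x^k\}$ is bounded, we obtain

$$\sum_k\rho_k\tau_k^2\big(\operatorname{res}(x^k)^2+\|u^k\|^2\big)<\infty, \tag{3.15}$$

and, since $\gamma_kG(x^k)\to0$, the sequence

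$$\|x^k-x^*\|^2+\|U^k\|^2 \tag{3.16}$$

converges for each $x^*$ in the dense subset. The vectors $U^k$ do not depend on $x^*$, so by density (3.16) converges for every solution $x^*$.

By (3.15) and Condition 2.4, there is a subsequence along which $\operatorname{res}(x^k)\to0$, $u^k\to0$, and $x^k$ tends to some point $\bar x$. Then $\bar x$ is a solution, and (3.16) with $x^*=\bar x$ tends to zero along this subsequence. Its limit is therefore zero, and $x^k\to\bar x$.

(ii) If $f$ is monotone, then $H=0$, and (3.13) holds with no restriction on $\|x^k\|$. So $V_k$ converges almost surely, and (3.12) gives boundedness.

If $S$ is bounded, then $N\le C(1+d)$, and hence $\tau N+\gamma h\le C(\tau+\gamma d)$. By (3.6) and (3.5) with $a=P_Sx$, for large $k$,

$$E_k(d^+)^2\le(1-\tfrac12\kappa^2)d^2+C(\tau+\gamma d)(\tau+d)\le(1-\tfrac14\kappa^2)d^2+C'\tau^2. \tag{3.17}$$

These constants do not involve $H$. By the Robbins–Siegmund theorem, $\operatorname{dist}(x^k,S)$ is almost surely bounded.

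(iii) Let $R>\|x^*\|$. Choose $K\ge k_1$ so large that $\prod_{k\ge K}(1+C\beta_k)\le2$. For $k_0\ge K$ we have $V_{k_0}\le C_0$, where $C_0$ depends on the starting point but not on $R$ or $k_0$. By (3.13),

$$V_{\min\{k,\sigma\}}\Big/\prod_{k_0\le j<k}(1+C\beta_j)$$

is a nonnegative supermartingale. The maximal inequality and (3.12) give

$$\operatorname{Prob}(\sigma<\infty)\le\frac{8C_0}{(R-\|x^*\|)^2}.$$

It suffices to choose $R$ first, so that the right side is at most $\varepsilon$. ∎

**Corollary 3.6** *Let Conditions 2.2–2.4 hold, and let $c$ be a convex function with $c(\hat x)<0$ for some $\hat x$. For every starting point there is an index $K$ such that, for every $k_0\ge K$ and every choice of subgradients, Algorithm 2.1 converges to a solution of (1.1). If $S$ is bounded and $c$ is Lipschitz continuous, then every $k_0$ is allowed. With the parameters (2.4), these runs satisfy*

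$$\min_{k_0\le j\le k}\operatorname{res}(x^j)=O(k^{-1/8}\ln k).$$

**Proof.** Apply Lemma 2.8 with $m=1$ and Theorem 3.5 with $F=f$ and $\varepsilon=1/2$. A deterministic run that is bounded with positive probability is bounded. The estimate follows from (3.14), because $\sum_{j\le k}\rho_j\tau_j^2$ is of order $k^{1/4}/\ln^2k$. ∎

**Remark 3.7** Suppose that $S$ is given by finitely many linear inequalities, that $f$ is monotone, and that Conditions 2.2, 2.4 and 2.6 hold. Lemma 2.8(b) and Theorem 3.5 then give almost sure convergence from every starting point. Each iteration uses one randomly chosen inequality and two samples of the mapping.

## 4 Necessity of the extrapolation

Identify $R^4$ with $\mathbb C\times R^2$ and write $x=(p,z)$. Let $b>1$, and let $\varphi:R^2\to[-1,1]$ be a Lipschitz function with $\varphi(z)\le0$ for $z\le0$. Define

$$c(x)=\max\{z_1,z_2\},\qquad f(x)=\big((i-a(x))p,\ -1,\ -1\big),\qquad a(x)=\frac{b\,\varphi(z)}{1+|p|^2}. \tag{4.1}$$

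Then $S=\{z\le0\}$, Slater's condition holds, and $f$ is Lipschitz continuous on $R^4$. The only solution is $0$, and on $S$ we have

$$\langle f(x),x\rangle=-a(x)|p|^2-z_1-z_2\ge0.$$

We use two choices of $\varphi$:

$$\varphi_1(z)=\tanh(z_1+z_2),\qquad\varphi_2(z)=\min\{1,\max\{0,z_1,z_2\}\}.$$

With $\varphi_1$, the problem satisfies Conditions 2.2 and 2.3(b). With $\varphi_2$, the restriction of $f$ to $S$ is affine and monotone.

**Theorem 4.1** *Consider problem (4.1) and any starting point with $p\ne0$ and $z_1>z_2>0$. In each of the following cases, for all positive step sizes $\tau_k$ subject to the stated restrictions and for all choices of subgradients, $\{x^k\}$ does not converge to the solution.*

*(a) Algorithm 2.1 is used with $\varphi=\varphi_1$, where either $\rho_k\equiv1$, or $\rho_k\to\bar\rho<b$ and $\gamma_k<1/b$ for all $k\ge k_0$.*

*(b) We take $\varphi=\varphi_1$ and $b=2$, and the first step in (1.3) is replaced by $y^k=P_{T_k}(x^k-\gamma_kf(x^k))$, with arbitrary $\gamma_k\in(0,1]$.*

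*(c) Algorithm 2.1 is used with $\varphi=\varphi_2$ and $b=2$, where the factors $\rho_k\ge1$ are arbitrary and $\gamma_k\le1$.*

**Proof.** If $z_j^k$ is the strictly larger coordinate of $z^k$, then $T_k=\{z_j\le0\}$. The iteration adds $\tau_k$ to both coordinates and then resets $z_j$ to zero. By induction, $c$ is differentiable at every iterate, $z^k\ge0$, and

$$z^k=\tau_{k-1}e_{j(k)}\qquad(k\ge k_0+2), \tag{4.2}$$

where $j(k)$ alternates between $1$ and $2$.

Put $a_k=a(x^k)\ge0$ and $a_k'=a(y^k)$. In all three cases, the complex coordinate of $y^k$ is $q^k=(1+\gamma_ka_k-i\gamma_k)p^k$. Hence $p^{k+1}=m_kp^k$, where

$$m_k=1-\tau_k\gamma_k+\tau_ka_k'(1+\gamma_ka_k)-i\tau_k(1+\gamma_ka_k+\gamma_ka_k'). \tag{4.3}$$

In each case either $a_k'\ge0$ or $\gamma_k|a_k'|<1$. So $\operatorname{Im}m_k\ne0$, and $p^k$ never vanishes. Suppose that $x^k\to0$. Then $\tau_k\to0$ by (4.2), and $q^k\to0$.

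In cases (b) and (c), for $k>k_0$, the value of $\varphi$ at $y^k$ is $\tanh\gamma_k$ and $\gamma_k$, respectively. Since $2\tanh t\ge\frac32t$ on $[0,1]$, we get $a_k'\ge\gamma_k$ for large $k$. Then $\operatorname{Re}m_k\ge1$, which contradicts $p^k\to0$.

In case (a), let $\bar\rho=\lim\rho_k$. By (4.2), the last two coordinates of $y^k$ have the sum

$$t_k=\rho_k\tau_k-(\rho_k-1)\tau_{k-1}.$$

Thus $a_k'(1+\gamma_ka_k)=bt_k(1+o(1))$, and

$$\tau_kt_k\ge\frac{\rho_k+1}2\tau_k^2-\frac{\rho_k-1}2\tau_{k-1}^2.$$

From (4.3), for large $k$,

$$\ln|m_k|\ge\ln\operatorname{Re}m_k\ge(b-\bar\rho)\tau_k^2+\frac{b(\bar\rho-1)}2(\tau_k^2-\tau_{k-1}^2)-o(\tau_k^2+\tau_{k-1}^2).$$

Since $b>\bar\rho$, the partial sums of the right side are bounded below. This again contradicts $p^k\to0$. ∎

**Remark 4.2** For (1.3) with a constant step $\tau$, formula (4.2) gives $\|y^k-x^k\|\ge\tau$ for large $k$. So the relation $\|y^k-x^k\|\to0$ in [5, (6.12)] does not follow from pseudo-monotonicity on $S$. The argument indicated there needs $\langle f(y^k),y^k-x^*\rangle\ge0$ at infeasible points. Assuming this inequality on all of $R^n$ would force $f(x^*)=0$.

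Given $\{\rho_k\}$, call a positive sequence $\{\tau_k\}$ *admissible* if Algorithm 2.1 converges to a solution of every problem satisfying Slater's condition and Conditions 2.2–2.3. As in Corollary 3.6, this is required for every starting point, all sufficiently large $k_0$ and every choice of subgradients.

**Corollary 4.3** *Let $\rho_k\ge1$ be nondecreasing, with $\rho_k=o(k^{1/3})$. An admissible sequence of step sizes exists if and only if $\rho_k\to\infty$.*

**Proof.** Suppose that $\rho_k\to\bar\rho<\infty$, and take (4.1) with $\varphi_1$ and $b=\bar\rho+1$. If $\tau_k\not\to0$, then (4.2) excludes convergence to the solution. If $\tau_k\to0$, then Theorem 4.1(a) applies for all large $k_0$.

Now suppose that $\rho_k\to\infty$. Since $\sum1/\rho_k=\infty$, we can choose indices $n_m$ with $n_{m+1}\ge2n_m$ and $\rho_{n_m}\ge2^m$, such that the numbers

$$A_m=\sum_{n_m\le k<n_{m+1}}\frac1{\rho_k}$$

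increase. Put $\gamma_k=A_m^{-1/2}$ on the $m$th block, $\gamma_k=A_1^{-1/2}$ before the first block, and $\tau_k=\gamma_k/\rho_k$.

On the $m$th block, $\sum\rho_k\tau_k^2=1$ and $\sum\tau_k^2\le2^{-m}$. Moreover, on this block,

$$(\rho_k^2\tau_k)^2=\frac{\rho_k^2}{A_m}\le\frac{2\rho_{n_{m+1}}^3}{n_{m+1}}\to0.$$

Thus Condition 2.4 holds, and Corollary 3.6 applies. ∎

The mappings (4.1) are not monotone on the whole space. The next theorem shows that global monotonicity does not rescue (1.3) when the subgradients are arbitrary.

**Theorem 4.4** *There exist an affine monotone mapping $f$ on $R^5$, a piecewise linear convex function $c$ with a Slater point, and a number $\bar\tau>0$ with the following properties. The VIP has a unique solution. For every sequence $\{\tau_k\}$ in $(0,\bar\tau]$, some run of (1.3) does not converge to it.*

**Proof.** Write $x=(p,z)\in\mathbb C\times R^3$. Let $b_1,b_2,b_3$ be the cube roots of unity, and put

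$$Bz=\sum_jz_jb_j,\qquad g_j(p)=1+\langle b_j,p\rangle,$$

$$f(x)=(ip+Bz,\,-g(p)),\qquad c(x)=\max_{\emptyset\ne I\subseteq\{1,2,3\}}\sum_{j\in I}z_j.$$

The linear part of $f$ is skew-symmetric, $S=\{z\le0\}$, and $c<0$ in the interior of $S$. Since $S$ is a cone, every solution satisfies $0=\langle f(x),x\rangle=-\sum_jz_j$. Hence $z=0$ and then $p=0$. The origin is indeed a solution.

The half-spaces (1.2) have the form $\{\langle\nu,z\rangle\le0\}$. At $z=0$, every nonzero $\nu\ge0$ is available. At a positive multiple of $e_j$, every nonzero $\nu\ge0$ whose $j$th entry is largest is available.

The complex coordinate of $y^k$ is $q=p-\tau(ip+Bz)$, which does not depend on $\nu$. The last three coordinates of $y^k$ and $x^{k+1}$ are the projections of $z+\tau g(p)$ and $z+\tau g(q)$ onto the chosen half-space. They therefore differ by $O(\tau^2(|p|+\|z\|))$. Consequently, with absolute constants,

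$$p^+=(1-\tau^2-i\tau)p-\tau Bz^++O(\tau^2\|z\|+\tau^3|p|). \tag{4.4}$$

We shall keep $|q|\le1/5$, so that $4/5\le g_j(q)\le6/5$. From an iterate with $z^k=0$ we use one of two moves. The estimates below hold once $\bar\tau$ is small enough.

*Hold.* Choose $\nu=g(q^k)$. Then $z^{k+1}=0$. Since $|1-\tau^2-i\tau|^2=1-\tau^2+\tau^4$, formula (4.4) gives

$$(1-\tau_k^2)|p^k|\le|p^{k+1}|\le|p^k|. \tag{4.5}$$

*Excursion.* This move takes two iterations, and it requires $|p^k|\le1/100$ and $\tau_{k+1}\le2\tau_k$. Put $\tilde p=(1-\tau_k^2-i\tau_k)p^k$, and choose $j$ with $\langle b_j,\tilde p\rangle\le-|\tilde p|/2$. Take $\nu=g(q^k)-g_j(q^k)e_j$. Then $z^{k+1}=\tau_kg_j(q^k)e_j$, and (4.4) gives

$$(1-\tau_k^2)|p^k|+\tfrac25\tau_k^2\le|p^{k+1}|\le|p^k|+\tfrac65\tau_k^2.$$

In the next iteration take $\nu=z^{k+1}+\tau_{k+1}g(q^{k+1})$. This choice is available, because its $j$th entry is at least $\frac45(\tau_k+\tau_{k+1})\ge\frac65\tau_{k+1}$. Then $z^{k+2}=0$, and (4.4) gives

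$$(1-4\tau_k^2)|p^{k+1}|-C\tau_k^3\le|p^{k+2}|\le|p^{k+1}|+C\tau_k^3.$$

Altogether,

$$|p^k|+\tfrac14\tau_k^2\le|p^{k+2}|\le|p^k|+2\tau_k^2. \tag{4.6}$$

Start with $z=0$ and $0<|p|\le1/100$. Make an excursion whenever its two requirements are met, and hold otherwise. The estimates above show inductively that $0<|p^k|\le1/100+2\bar\tau^2$ and $|q^k|\le1/5$ for all $k$.

Suppose that $p^k\to0$. Then eventually a hold occurs at an index $l$ only if $\tau_{l+1}>2\tau_l$. Since the steps are bounded, the rest of the run splits into blocks. Each block consists of finitely many holds followed by an excursion at some index $k$. The squared step sizes of these holds sum to at most $\tau_k^2/3$. By (4.5), the holds reduce $|p|$ by at most $\tau_k^2/300$, whereas by (4.6) the excursion adds at least $\tau_k^2/4$. So $|p|$ increases over every block, a contradiction. ∎

By scaling $f$, the same example defeats every bounded sequence of step sizes.

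## 5 Further algorithmic possibilities

For monotone $f$, the estimates of Section 3 do not involve the dimension. One more argument yields a version in Hilbert space.

**Theorem 5.1** *Let $\mathcal H$ be a real Hilbert space, and let $f:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz. Let $c:\mathcal H\to R$ be convex and Lipschitz continuous on bounded sets, with a Slater point. Assume that $\mathrm{SOL}(S,f)\ne\emptyset$ and that Condition 2.4 holds. Then, for every starting point, all sufficiently large $k_0$ and every choice of subgradients, Algorithm 2.1 satisfies $\operatorname{res}(x^k)\to0$ and converges weakly to a solution.*

**Proof.** The proofs of Lemma 2.8(a), Lemmas 3.1–3.4 and Theorem 3.5(iii) apply without change. So $\{x^k\}$ is bounded, (3.14) holds, and (3.16) converges for each solution $x^*$.

Since $N$ is bounded, (3.17) also holds. Hence $d_{k+1}\le\lambda d_k+C\tau_k$ for large $k$, with some $\lambda<1$. As $\{\gamma_k\}$ is nonincreasing, summation gives, for large $j$ and all $k>j$,

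$$\sum_{l=j}^{k-1}\gamma_lh_l\le C\gamma_j+C\sum_{l=j}^{k-1}\gamma_l\tau_l. \tag{5.1}$$

Fix $\varepsilon\in(0,1)$. The terms $\gamma_l\tau_l$ tend to zero and have infinite sum. By (3.14), for each large $k$ there is therefore an index $j<k$, tending to infinity with $k$, such that

$$\operatorname{res}(x^j)\le\varepsilon,\qquad\sum_{l=j}^{k-1}\gamma_l\tau_l\le\varepsilon.$$

Let $N_S$ be the normal cone of $S$. The operator $M=f+N_S$ is maximal monotone, and

$$\operatorname{dist}\big(0,M(P_S(x-f(x)))\big)\le(1+L)\operatorname{res}(x)\quad\text{for all }x. \tag{5.2}$$

By [3, Theorem 3.1], there is a Lipschitz curve $\omega:[0,\infty)\to S$ with $\omega(0)=P_S(x^j-f(x^j))$ such that $-\omega'\in M\omega$ and $\|\omega'\|\le(1+L)\varepsilon$ almost everywhere. Its distance from each solution is nonincreasing, so these curves are uniformly bounded. Also $\operatorname{res}(\omega(t))\le(1+L)\varepsilon$ for all $t$, because $\operatorname{res}(a)\le\operatorname{dist}(0,Ma)$ for $a\in S$.

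Put $t_l=\sum_{j\le m<l}\tau_m$ and $\omega_l=\omega(t_l)$. By (3.4) and (3.5),

$$\|x^{l+1}-\omega_l\|^2\le\|x^l-\omega_l\|^2-2\tau_l\langle f(x^l),x^l-\omega_l\rangle+C\gamma_lh_l.$$

Let $a=P_Sx^l$. For almost every $t\in[t_l,t_{l+1}]$, the differential inclusion and the monotonicity of $f$ give

$$\frac12\frac{d}{dt}\|\omega-x^{l+1}\|^2\le\langle\omega',\omega-a\rangle+Ch_l\le\langle f(a),a-\omega\rangle+Ch_l\le\langle f(x^l),x^l-\omega_l\rangle+C'h_l.$$

Integrating and adding the two estimates, we obtain

$$\|x^{l+1}-\omega_{l+1}\|^2\le\|x^l-\omega_l\|^2+C\gamma_lh_l.$$

By (5.1), $\|x^k-\omega_k\|^2\le\varepsilon^2+C(\gamma_j+\varepsilon)$. Therefore $\limsup_k\operatorname{res}(x^k)\le C\sqrt\varepsilon$, and so $\operatorname{res}(x^k)\to0$.

The graph of $M$ is sequentially closed in the weak-strong topology. By (5.2), every weak cluster point of $\{x^k\}$ is thus a solution. If $\bar x$ and $\tilde x$ are two such points, the convergence of (3.16) for both shows that $\langle x^k,\bar x-\tilde x\rangle$ converges. This forces $\bar x=\tilde x$. ∎

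We make no claim that the rate in Corollary 3.6 is optimal, and we end with the corresponding question.

**Problem 5.2** *What is the best worst-case decay of the residual that Algorithm 2.1 can attain, over all choices of $\{\tau_k\}$ and $\{\rho_k\}$?*
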